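# A hyperbolic geometry for infinite rotator networks under common input: bounds on chaos and excess low-frequency power

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranft & Lindner found that common noise makes the fluctuations of a rotator network non-Gaussian, and described them by a truncated cumulant expansion. Here, we ask which exact laws the network obeys whatever the common input is. We consider infinite networks with independent Gaussian weights and a smooth coupling function of zero mean. We prove that, for every input, the network's contribution to the phase coherence between two times equals $\operatorname{sech}^2 d$, where $d$ is the distance between two points of a constant-speed curve in hyperbolic space. This gives sharp upper bounds on decorrelation and sharp lower bounds on the growth of perturbations. For identical, sine-coupled rotators driven only by common white noise, we deduce that correlations decay exponentially and that the infinite network is chaotic at every positive coupling strength and noise intensity. For these rotators we also compute, in a joint limit of weak coupling and weak noise, the ratio of the zero-frequency powers of the network noise under common and under intrinsic noise. The ratio can be arbitrarily large.

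> An input that shifts all phases of a random network by the same amount can still change how the units drift apart, and can even make them retrace their steps. We show that in a large rotator network this influence has a simple geometric form. The state moves at a fixed speed through a negatively curved space, and the input only steers it. Random steering in such a space rarely leads back to the start, which allows us to derive long-time properties of the noise-driven network without a closure approximation.

## I. Introduction

The rotator network of van Meegen & Lindner [1] is one of the few random networks whose self-consistent correlations obey an ordinary differential equation. Ranft & Lindner extended the theory to noisy units [2] and to several populations [3]. For noise shared by all units, they obtained an approximate description with cumulants up to fourth order. They also observed that common noise yields more low-frequency power than intrinsic noise of the same intensity, and left an analytical account of this effect open [2].

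Common input has a special role in this model. It moves all phases rigidly, but it changes their interaction, because the coupling depends only on the presynaptic phase. How much control over the network does such an input have? Can it accelerate the loss of coherence, or suppress chaos as inputs do in rate networks [4–7]? We answer these questions by showing that the self-consistency problem describes a curve in hyperbolic space.

Two-time mean-field equations for a given input are standard [7], and have been derived rigorously for related controlled networks [8]. For sine coupling, ours is a Liouville equation with a two-time coefficient. Such equations also govern the large-$q$ Sachdev–Ye–Kitaev model, where the case of constant coefficient [9], the associated cosh law of operator growth [10], and quenches between non-commuting Hamiltonians [11] have been solved. To our knowledge, the hyperbolic representation for an arbitrary positive semidefinite coefficient is new, as are its consequences below. In the terminology of Monod & Py [12], it says that the solution defines a kernel of hyperbolic type. It differs from the Möbius geometry of globally coupled oscillators [13] and from the hyperbolic development of paths [14]. Our long-time arguments are inspired by random walks on hyperbolic spaces [15,16].

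Section II collects the mean-field equations. In section III we construct the curve and bound the growth of perturbations for arbitrary input. In section IV we treat sine coupling with common white noise, and we conclude in section V. Throughout, the limit $N\to\infty$ is taken first.

## II. Previous results: network dynamics for a given input

We consider $N$ rotators obeying
$$\dot\theta_m=\omega_m+\xi_m+\eta_m+\dot I(t),\qquad \xi_m=\sum_nK_{mn}f(\theta_n),\tag{1}$$
understood in integrated form. Our standing assumptions are as follows.

- The weights $K_{mn}$ are centered Gaussians of variance $K^2/N$, with $K>0$.
- The frequencies $\omega_m$ have a common characteristic function $\Phi$, and the initial phases are uniform.
- The intrinsic noises $\eta_m$ are Gaussian and white, with correlation $2D_\eta\delta(\tau)$ and $D_\eta\ge0$. All these random quantities are independent.
- The coupling function $f(\theta)=\sum_{l\ne0}A_le^{il\theta}$ is real, nonzero and continuously differentiable, with zero mean.
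- The integrated common input $I$ is any given continuous function with $I(0)=0$.

For $N\to\infty$, the integrated network noise $X(t)=\int_0^t\xi$ of a typical unit is a centered Gaussian process. Let $2\Lambda(s,t)$ be the variance of $X(t)-X(s)$, and let $C(s,t)$ be the covariance of $\xi$. Then
$$\Lambda(s,t)=\frac12\int_s^t\!\!\int_s^tC(s',t')\,ds'dt',\qquad C=\sum_{l\ge1}k_l\,e^{-l^2\Lambda},\tag{2}$$
$$k_l(s,t)=2K^2|A_l|^2\operatorname{Re}\!\big[\Phi(l(t-s))\,e^{il[I(t)-I(s)]}\big]\,e^{-l^2D_\eta|t-s|}.$$
For $I=0$ this is the theory of Refs. [1,2]. For random $I$, the function $\Lambda$ is random, and the non-Gaussian network noise of Ref. [2] is a mixture of Gaussians.

We call $e^{-\Lambda(s,t)}$ the coherence. For identical rotators without intrinsic noise, it is the limit of $|N^{-1}\sum_me^{i[\theta_m(t)-\theta_m(s)]}|$.

To measure chaos, we follow the usual two-copy method [6]. A second copy $\theta^\epsilon$ has the same weights, frequencies and inputs, but its initial phases are displaced by $\epsilon g_m$, with independent standard Gaussians $g_m$. The amplification
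$$R(t)=\lim_{\epsilon\to0}\lim_{N\to\infty}\frac1{N\epsilon^2}\sum_m[\theta_m^\epsilon(t)-\theta_m(t)]^2$$
is the diagonal value $R(t,t)$ of the solution of
$$R(s,t)=1+\int_0^s\!\!\int_0^t\widetilde C R\;ds'dt',\qquad \widetilde C=\sum_{l\ge1}l^2k_l\,e^{-l^2\Lambda}.\tag{3}$$
The lower and upper Lyapunov exponents $\lambda_-$ and $\lambda_+$ are the $\liminf$ and $\limsup$ of $(2t)^{-1}\ln R(t)$ as $t\to\infty$. For completeness, appendix A proves Eqs. (2) and (3).

Two remarks will be used repeatedly. First, Eq. (2) has only one continuous nonnegative solution. Indeed, $y\mapsto\sum_lk_le^{-l^2y}$ is uniformly Lipschitz for $y\ge0$. On a bounded time interval, the largest difference $\delta(\tau)$ of two solutions over $|t-s|\le\tau$ therefore obeys $\delta(\tau)\le c\int_0^\tau\delta$, and vanishes by Gronwall's inequality. The same argument shows that $\Lambda(s,t)$ depends only on the increments of $I$ between $s$ and $t$, and depends on them continuously.

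Second, we call a positive semidefinite kernel *positive*. Each $k_l$ is positive, being a covariance. Sums, pointwise products and integrals $\int_0^s\int_0^t$ of positive kernels are positive.

## III. Rotator network with arbitrary common input

We will show that the input steers a curve whose speed $v$ is fixed by
$$v^2=\tfrac12C(t,t)=K^2\sum_{l\ge1}|A_l|^2 .$$
For sine coupling, $v=K/2$.

We use the Klein model of hyperbolic space of curvature $-1$. It is the open unit ball of a real Hilbert space, with distance and squared line element
$$\cosh d(p,q)=\frac{1-p\cdot q}{\sqrt{(1-|p|^2)(1-|q|^2)}},\qquad \frac{(1-|p|^2)|dp|^2+(p\cdot dp)^2}{(1-|p|^2)^2}.\tag{4}$$

### A. Derivation of the hyperbolic representation

We first reduce Eq. (2) to a single exponential. For $c\ge0$ the kernel $e^{-c\Lambda(s,t)}$ is positive, since it is the mean of $\cos\big(\sqrt c\,[X(t)-X(s)]\big)$. Hence
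$$k=Ce^{\Lambda}=\sum_{l\ge1}k_l\,e^{-(l^2-1)\Lambda}$$
is positive. This is where we need $f$ to have zero mean. As $k$ is continuous and $k(t,t)=2v^2$, there is a continuous path $u(t)$ of unit vectors in a real Hilbert space $E$ such that
$$k(s,t)=2v^2\,u(s)\cdot u(t).$$

Next, we enlarge $E$ to a space that contains its own exterior square. Set $H_1=E$, and let $H_n$ be the part of total degree $n$ in the exterior square of $H_1\oplus\dots\oplus H_{n-1}$. The orthogonal sum $H=\bigoplus_nH_n$ satisfies $H=E\oplus\bigwedge^2H$. It thus carries a bilinear product with values orthogonal to $E$, for which $H_i\wedge H_j\subset H_{i+j}$ and
$$(p\wedge q)\cdot(p'\wedge q')=(p\cdot p')(q\cdot q')-(p\cdot q')(q\cdot p').\tag{5}$$

For a reference time $b$, consider the equation
$$\boxed{\;\dot p=v\,(1-|p|^2)\,u(t)+p\wedge\dot p,\qquad p(b)=0.\;}\tag{6}$$
Since $|p\wedge q|\le|p||q|$, it can be solved for $\dot p$ in the open unit ball:
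$$\dot p=vF(p)u,\qquad F(p)=(1-|p|^2)\,(1-p\wedge\,\cdot\,)^{-1}.\tag{7}$$
On every ball of radius less than one, $F$ and each of its derivatives are bounded. So there is a unique local solution.

Let $P(s,t)=p(s)\cdot p(t)$. We take the scalar product of Eq. (6) at time $s$ with Eq. (6) at time $t$. The mixed terms vanish by orthogonality, and Eq. (5) gives
$$(1-P)\,\partial_s\partial_tP+\partial_sP\,\partial_tP=\tfrac12k(s,t)\,(1-|p(s)|^2)(1-|p(t)|^2).\tag{8}$$
At $s=t$, comparison with Eq. (4) shows that $p$ has hyperbolic speed $v$. Therefore $|p(t)|\le\tanh(v|t-b|)$, and the solution exists for all times.

Now put $\widehat\Lambda(s,t)=2\ln\cosh d(p(s),p(t))$. By Eqs. (4) and (8),
$$-\partial_s\partial_t\widehat\Lambda=2\,\frac{(1-P)\,\partial_s\partial_tP+\partial_sP\,\partial_tP}{(1-P)^2}=k\,e^{-\widehat\Lambda}.$$
The function $\widehat\Lambda$ is symmetric and vanishes on the diagonal. Integration over $[s,t]^2$ thus gives $\widehat\Lambda=\frac12\iint ke^{-\widehat\Lambda}$. By the definition of $k$, the function $\Lambda$ solves the same equation, and the uniqueness argument of section II yields $\widehat\Lambda=\Lambda$. We have proved the following.

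**Theorem 1.** *Under the assumptions of section II, the solution of Eq. (6) has constant hyperbolic speed $v$, and for all $s,t$,*
$$e^{-\Lambda(s,t)}=\operatorname{sech}^2 d\big(p(s),p(t)\big).$$
*In particular, $\operatorname{arcosh}e^{\Lambda/2}$ satisfies the triangle inequality, and*
$$e^{-\Lambda(s,t)}\ge\operatorname{sech}^2\big(v(t-s)\big).\tag{9}$$

Equality holds in Eq. (9) for the *resting network*, by which we mean $f=\sin$ and $\omega_m=D_\eta=I=0$ (cf. Ref. [1]). There $u$ is constant and $p(t)=u\tanh(v(t-b))$ is a geodesic. No common input, frequency distribution or intrinsic noise makes the recurrent input of a sine-coupled network disperse the phases faster than it does at rest.

We write $p^b$ when the reference time matters. Theorem 1 and Eq. (4) give
$$1-|p^b(t)|^2=e^{-\Lambda(b,t)},\qquad 1-p^b(s)\cdot p^b(t)=e^{-\Delta(s,b,t)/2},\tag{10}$$
where
$$\Delta(s,b,t)=\Lambda(s,b)+\Lambda(b,t)-\Lambda(s,t).$$
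Consequently $\Delta\ge-2\ln2$. Moreover, $\Lambda$ is Lipschitz with constant $2v$ in each argument and differs from $2d$ by at most $2\ln2$.

### B. Effects of the input on the growth of perturbations

The distance travelled by the curve gives the coherence. We now show that its distribution over the spaces $H_n$ controls the amplification.

Let $R_0$ solve Eq. (3) with $C$ in place of $\widetilde C$. For sine coupling, $R=R_0$. In general $\widetilde C-C$ is positive. Starting both Picard iterations from 1, and using
$$\widetilde CR-CR_0=(\widetilde C-C)R+C(R-R_0),$$
we find inductively that the iterates and their differences are positive. Hence $R(t)\ge R_0(t,t)$.

Let $p=p^0$, and let $\mathcal N$ be the operator that multiplies $H_n$ by $n$. For $0<\alpha\le1$, the curve $q=\alpha^{\mathcal N}p$ solves
$$\dot q=\alpha v(1-|p|^2)u+q\wedge\dot q,\qquad q(0)=0.$$
With $p$ regarded as given, the solution and its velocity depend smoothly on $\alpha$ near 1, on any bounded time interval. Thus $\mathcal Np=\partial_\alpha q|_{\alpha=1}$ is a continuously differentiable curve in $H$.

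The calculation leading to Eq. (8) shows that $Q_\alpha=-2\ln[1-q(s)\cdot q(t)]$ obeys
$$\partial_s\partial_tQ_\alpha=\alpha^2C\,e^{Q_\alpha-Q_1}.$$
It vanishes for $s=0$ or $t=0$. Differentiating at $\alpha=1$, we see that $1+\frac12\partial_\alpha Q_\alpha$ solves the equation for $R_0$. Therefore
$$R_0(s,t)=1+2\,\beta(s)\cdot\beta(t)\,e^{-\Lambda(s,t)/2},\qquad\beta=\frac{\mathcal N^{1/2}p}{\sqrt{1-|p|^2}}.\tag{11}$$
Since $\mathcal N\ge1$, Eq. (10) gives $|\beta(t)|^2\ge e^{\Lambda(0,t)}-1$.

For an upper bound, we insert Eq. (11) into $\partial_s\partial_tR_0=CR_0$ and set $s=t$. There $\Lambda$ and its first derivatives vanish, while $-\partial_s\partial_t\Lambda=C=2v^2$. We obtain
$$2|\dot\beta|^2+2v^2|\beta|^2=2v^2(1+2|\beta|^2),$$
that is, $|\dot\beta|^2=v^2(1+|\beta|^2)$. As $\beta(0)=0$, this implies $|\beta(t)|\le\sinh vt$ and $R_0(t,t)\le\cosh2vt$. We collect both bounds.

**Theorem 2.** *Under the assumptions of section II,*
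$$R(t)\ge2e^{\Lambda(0,t)}-1.$$
*For $f=\sin$, one also has $R(t)\le\cosh Kt$. Both bounds are equalities for the resting network.*

Any input that leaves the network able to disperse its phases thus leaves it sensitive to initial conditions.

## IV. Rotator network with common white noise

We now take the case simulated in Ref. [2]:
$$f=\sin,\qquad\omega_m=\omega_0,\qquad D_\eta=0,\qquad I=\sqrt{2D}\,W,\tag{12}$$
with $D>0$ and an independent standard Wiener process $W$. Brackets $\langle\cdot\rangle$ denote the average over $W$, and $\langle\cdot\rangle_t$ the average conditioned on $W$ up to time $t$. The autocorrelation function of the network noise and its power at zero frequency are
$$C_\xi(\tau)=\langle C(0,|\tau|)\rangle,\qquad S_\xi(0)=\int_{-\infty}^\infty C_\xi(\tau)\,d\tau .$$

Here we can choose $E=\mathbb C$, viewed as a real plane, and $u=e^{i\phi}$ with $\phi(t)=\omega_0t+I(t)$.

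### A. Calculation of a bound on backtracking

For $s\le t\le T$, the quantity $\Delta(s,t,T)$ measures how far the curve retraces its past after time $t$. We will prove that, for an absolute constant $c_0\ge1$ and whatever the past input,
$$\big\langle e^{\Delta(s,t,T)/48}\big\rangle_t\le c_0B,\qquad B=1+\frac{|\omega_0|}v+\frac Dv+\frac vD.\tag{13}$$
By Jensen's inequality, it follows that
$$\langle\Delta(s,t,T)\rangle_t\le M:=48\ln(c_0B).\tag{14}$$
The idea is that a short noise increment rotates the whole future of the curve, while hardly moving the present point.

#### 1. Dependence on the reference time

The components of Eq. (6) in $H_1=\mathbb C$ and $H_2\cong\mathbb R$ are
$$p_1^b(t)=v\int_b^tu(t')e^{-\Lambda(b,t')}dt',\qquad p_2^b(t)=\int_b^t\operatorname{Im}\big(\overline{p_1^b}\,\dot p_1^b\big)\,dt'.$$
Both have modulus less than one. Equation (2) gives $\partial_b\Lambda(b,t)=-2v\,u(b)\cdot p_1^b(t)$. We differentiate $p_1^b$ with respect to $b$, and use the planar identity
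$$2(u\cdot x)\dot x=\frac{d}{dt}\big[(u\cdot x)x\big]+iu\operatorname{Im}(\bar x\dot x)$$
for the fixed vector $u=u(b)$. The result is
$$\partial_bp_1^b=v\big[-u+(u\cdot p_1^b)\,p_1^b+ip_2^b\,u\big].\tag{15}$$
The first two terms in the bracket together have modulus at most one, so $|\partial_bp_1^b|\le2v$.

#### 2. Separation of past and future

We choose units with $v=1$, shift $t$ to zero, and fix the past input. Below, $c$ denotes absolute constants.

If $T\le1$, the Lipschitz bound gives $\Delta\le4$. Otherwise, let
$$x(b)=p_1^b(s),\qquad y(b)=p_1^b(T),\qquad Z=\max_{0\le b\le1}|x(b)-y(b)|.$$
Moving the middle argument of $\Delta$ within $[0,1]$ changes it by at most 4. Together with Eq. (10) and $1-p\cdot q\ge|p-q|^2/2$, this gives
$$\Delta(s,0,T)\le6-4\ln Z .$$
It suffices to show that
$$\operatorname{Prob}(Z\le r)\le cBr^{1/6},\tag{16}$$
because then $\langle Z^{-1/12}\rangle\le1+cB\int_1^\infty z^{-2}dz$. We may assume $h:=r^{1/3}\le1/5$.

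We first show that $x$ cannot stay near zero. By the inequalities of Markov and Doob, $|\phi(b)-\phi(0)|\le1/8$ throughout $[0,h]$, except with probability $cB\sqrt h$. Suppose that this bound holds and that $|x(0)|<h/4$. Then $|x|<1/2$ on $[0,h]$, and Eq. (15) gives
$$u(0)\cdot\dot x\le-\cos\tfrac18+\tfrac14+\tfrac18<-\tfrac12 .$$
Hence $|x(h)|\ge h/4$. Outside the exceptional event, we therefore have $|x(b)|\ge h/4$ for at least one $b\in\{0,h\}$.

Fix either value of $b$, and let $\gamma=\phi(b+r)-\phi(b)$. Since $\Lambda$ depends only on the increments between its arguments, $y(b+r)=e^{i\gamma}w$, where the pair $(w,x(b))$ is independent of $\gamma$. The event $Z\le r$ implies
$$|e^{i\gamma}w-x(b)|\le3r.$$
When $|x(b)|\ge h/4$, this confines $\gamma$ modulo $2\pi$ to an arc, determined by $(w,x(b))$, of length at most $2\arcsin(12h^2)$. The density of $\gamma$ modulo $2\pi$ is at most $(2\pi)^{-1}+(4\pi Dr)^{-1/2}$. The arc thus has probability at most $cB\sqrt h$.

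Adding the exceptional event and the two choices of $b$ proves Eq. (16), and hence Eq. (13).

### B. Effects of common white noise

#### 1. Common white noise never suppresses chaos

Let $L(T)=\langle\Lambda(0,T)\rangle$. The distances $d(p(s),p(t))$ are subadditive, integrable, and stationary and ergodic under time shifts. By Kingman's theorem [17], $d(p(0),p(t))/t$ converges almost surely and in mean to a constant. The same then holds for $\Lambda(0,t)/t$, whose limit we call $\ell$.

Splitting $[0,nT]$ into $n$ intervals, using $-2\ln2\le\langle\Delta\rangle\le M$, and letting $n\to\infty$, we obtain
$$L(T)-M\le\ell T\le L(T)+2\ln2.\tag{17}$$
To show $\ell>0$, it is therefore enough to show that $L$ is unbounded.

If $\phi$ is constant for a time $n$, the curve covers the distance $vn$. Wiener measure has full support and $\Lambda$ is continuous in the input, so a distance above $vn/2$ has positive probability. By independence, this almost surely occurs on some interval $[jn,(j+1)n]$, for every integer $n\ge1$. The triangle inequality then shows that $\Lambda(0,j)$ is almost surely unbounded over integers $j$.

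Given $A>M$, let $\sigma$ be the first integer with $\Lambda(0,\sigma)\ge A$. Applying Eq. (14) on each event $\sigma=j\le T$ gives
$$L(T)\ge(A-M)\operatorname{Prob}(\sigma\le T).$$
Thus $L(T)\to\infty$, and $\ell>0$.

In particular, $\Lambda(0,T)\to\infty$ almost surely. By Eq. (13) and the Cauchy–Schwarz inequality, a sufficiently large $T$ satisfies
$$\big\langle e^{-[\Lambda(0,t+T)-\Lambda(0,t)]/96}\big\rangle_t\le\Big(c_0B\,\big\langle e^{-\Lambda(0,T)/48}\big\rangle\Big)^{1/2}\le\frac12$$
for all $t$. Iteration gives $\langle e^{-\Lambda(0,nT)}\rangle\le2^{-n}$. Since $\Lambda$ is Lipschitz and $|C_\xi(\tau)|\le2v^2\langle e^{-\Lambda(0,|\tau|)}\rangle$, the correlation function decays exponentially.

Finally, $L(T)=\int_0^T(T-\tau)C_\xi(\tau)\,d\tau$ identifies $\ell=S_\xi(0)/2$. Combining this with Theorem 2, we arrive at the following result.

**Theorem 3.** *For the network (12), with any $K>0$, $D>0$ and real $\omega_0$, the function $C_\xi$ decays exponentially. Almost surely, $2\Lambda(0,t)/t\to S_\xi(0)$ and*
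$$0<\frac{S_\xi(0)}4\le\lambda_-\le\lambda_+\le\frac K2 .$$

The zero-frequency power studied in Ref. [2] thus provides a lower bound on the Lyapunov exponent.

#### 2. At weak coupling, common noise preserves slow fluctuations that intrinsic noise damps

We compare the network (12) to the same network with purely intrinsic noise, $D_\eta=D$ and $I=0$. We let $\omega_0\to\infty$ at fixed $D$ and fixed
$$a=\frac{K^2}{2\sqrt2\,\omega_0}.$$
After rescaling time, this is the limit $K\to0$ at $\omega_0=1$ with $D\propto K^2$.

In appendix B, we average over the fast rotation. On bounded time intervals, with $\kappa=\sqrt{a^2+D^2}$,
$$\Lambda(0,\tau)\to\begin{cases}\ln\cosh a\tau&\text{(common noise, in probability)},\\[2pt] \ln\!\big(\cosh\kappa\tau+\frac D\kappa\sinh\kappa\tau\big)-D\tau&\text{(intrinsic noise)}.\end{cases}\tag{18}$$
This alone does not determine $S_\xi(0)$, because rare noise events might reverse the curve over long distances. Equation (17) controls such reversals, since $M$ grows only like $\ln\omega_0$. The appendix uses this to prove the following.

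**Theorem 4.** *For identical, sine-coupled rotators, fix $a,D>0$ and let $\omega_0\to\infty$ with $K^2=2\sqrt2\,a\omega_0$. For purely common and purely intrinsic white noise of intensity $D$, respectively,*
$$S_\xi^{\rm com}(0)\to2a,\qquad S_\xi^{\rm int}(0)\to2\big(\sqrt{a^2+D^2}-D\big).$$
*Consequently,*
$$\frac{S_\xi^{\rm com}(0)}{S_\xi^{\rm int}(0)}\to\varrho+\sqrt{1+\varrho^2},\qquad\varrho=\frac{2\sqrt2\,D\omega_0}{K^2}.\tag{19}$$

The first line of Eq. (18) equals the second at $D=0$. In this regime, the slow fluctuations are therefore already present in the noiseless network. Common noise leaves them intact, whereas intrinsic noise damps them. Geometrically, $p_1$ runs around a small circle, and the curve advances through the area $p_2$ that is swept out. A slowly wandering common phase does not change the rate of this sweeping.

For $\omega_0=1$ and $(K,D)=(0.5,0.1)$ or $(0.8,0.2)$, Eq. (19) gives 2.6 and 2.2. These parameters are not asymptotic, but Ref. [2] reports a factor of about two for the first pair and a smaller one for the second.

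## V. Summary & outlook

We have shown that the two-time self-consistency problem of an infinite Gaussian rotator network with zero-mean coupling function describes a constant-speed curve in hyperbolic space. For sine coupling, the path $u(t)$ is given directly by the input and the single-unit statistics. The single ordinary differential equation (6) in Hilbert space then replaces the hierarchy of cumulants.

The representation limits what any common input can do to the coherence and to the growth of perturbations. For identical sine-coupled rotators under common white noise, it shows that chaos persists at all parameter values. In the weak-coupling limit of Theorem 4, it explains the excess low-frequency power.

Several questions remain. Our exponents are defined with $N\to\infty$ before $t\to\infty$; we have not treated finite networks or shown that $\lambda_-=\lambda_+$. We do not claim that common noise raises $S_\xi(0)$ at all parameter values, and we have not addressed the shift of the spectral peak found in Ref. [2]. It would also be interesting to know whether networks of several populations [3] have a similar geometry.

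## Appendix A: Detailed derivation of the large-$N$ limit

We combine time discretization, as in Ref. [8], with Gaussian conditioning [18]. Fix a bounded time interval, and label the two copies by $\sigma\in\{0,\epsilon\}$. Write $\theta_m^\sigma=\vartheta_m^\sigma+X_m^\sigma$, where $\vartheta_m^\sigma$ is the motion without coupling. The pairs $\vartheta_m=(\vartheta_m^0,\vartheta_m^\epsilon)$ are independent and identically distributed.

Inside $f$, freeze $X^\sigma_m$ at the last multiple of a step $h$. The matrix $\mathbf K=(K_{mn})$ has operator norm at most $3K$ with probability tending to one. On this event, Gronwall's inequality bounds the resulting error in $X$ and $\xi$ by $O(h)$, in root mean square over units and uniformly in $N$.

The discretized values of $X$ and $\xi$ at finitely many times are obtained from finitely many products $\mathbf Kw^1,\dots,\mathbf Kw^J$. Here $w_m^j$ is a fixed bounded function of $\vartheta_m$ and of the $(\mathbf Kw^i)_m$ with $i<j$, uniformly Lipschitz in the latter.

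Orthonormalize the $w^j$ successively into vectors $\hat w^j$. In case of linear dependence, use the first coordinate vector outside the current span. Each $\hat w^j$ is determined by $\vartheta$ and the earlier products $\mathbf K\hat w^i$, and is orthogonal to its predecessors. Hence the $G^j=\sqrt N\,\mathbf K\hat w^j/K$ are independent standard Gaussian vectors, independent of $\vartheta$. Moreover,
$$\mathbf Kw^j=K\sum_{i\le j}U_{ji}G^i,\qquad UU^{\mathsf T}=\Gamma,\qquad\Gamma_{ij}=\frac{w^i\cdot w^j}N .$$

Consider an average over units of a function that is either bounded and Lipschitz in these products, or quadratic in them and $g_m$. The matrix $U$ is bounded, and the law of large numbers holds uniformly over bounded sets of $U$. Up to an error vanishing in probability, the average thus equals its expectation for Gaussian products of covariance $K^2\Gamma$, independent of $\vartheta$.

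This expectation is continuous in $\Gamma$. For the average $\Gamma_{ij}$ itself, it involves only entries with indices below $\max(i,j)$. By induction, $\Gamma$ converges in probability to a deterministic matrix.

The $O(h)$ bound makes the limiting covariances uniformly Cauchy as $h\to0$. We obtain a centered Gaussian process $(X^0,X^\epsilon)$, independent of $\vartheta$, with
$$\mathbb E\big[X^\sigma(s)X^{\sigma'}(t)\big]=K^2\int_0^s\!\!\int_0^t\mathbb E\big[f(\theta^\sigma(s'))f(\theta^{\sigma'}(t'))\big]\,ds'dt'.\tag{A1}$$
The uniform initial phase removes all products of Fourier modes except those with opposite indices. For $\sigma=\sigma'$ this gives Eq. (2). By uniqueness, both copies have the same covariance $Q$.

Let $Q^\epsilon(s,t)=\mathbb E[X^0(s)X^\epsilon(t)]$ and $R^\epsilon=1+2(Q-Q^\epsilon)/\epsilon^2$. The variable $\epsilon g+X^\epsilon(t)-X^0(s)$ has variance $2\Lambda+\epsilon^2R^\epsilon\ge0$. In particular, the mean squared distance of the copies is $\epsilon^2R^\epsilon(t,t)$. Equation (A1) gives
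$$R^\epsilon=1+\frac2{\epsilon^2}\int_0^s\!\!\int_0^t\sum_{l\ge1}k_l\Big[e^{-l^2\Lambda}-e^{-l^2(\Lambda+\epsilon^2R^\epsilon/2)}\Big]ds'dt'.$$
Since $\sum l^2|A_l|^2<\infty$, the function $\sum_lk_le^{-l^2y}$ has a bounded, uniformly continuous derivative for $y\ge0$. Gronwall's inequality shows first that $R^\epsilon$ is bounded uniformly in $\epsilon$, and then that it converges to the solution of Eq. (3).

## Appendix B: Detailed calculation of the weak-coupling limit

We abbreviate $\omega=\omega_0$, so that $v^2=a\omega/\sqrt2$.

### 1. Intrinsic noise

Here we allow $D\ge0$. Let $\mu=\sqrt2\,a$ and $w(\tau)=\Lambda(0,\tau)+D\tau$. Equation (2) becomes $\ddot w=\mu\omega\cos(\omega\tau)e^{-w}$, or equivalently
$$\dot w=y+\mu\sin(\omega\tau)e^{-w},\qquad\dot y=\mu\sin(\omega\tau)e^{-w}\big[y+\mu\sin(\omega\tau)e^{-w}\big],$$
with $w(0)=0$ and $y(0)=D$.

We use the periodic averaging theorem [19]. For a smooth vector field that is periodic in $\omega\tau$, solutions converge as $\omega\to\infty$ to the solution for the averaged field, uniformly on any compact interval where the latter exists. The averaged system is $\dot w=y$, $\dot y=a^2e^{-2w}$. Its solution is
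$$e^w=\cosh\kappa\tau+\frac D\kappa\sinh\kappa\tau,$$
which proves the second line of Eq. (18).

For $D>0$, the bound $w\ge D\tau$ gives $|\dot y|\le\mu e^{-D\tau}(|y|+\mu)$. Thus $y$ is bounded and converges as $\tau\to\infty$, both uniformly in $\omega$. We may exchange the limits, and find
$$S_\xi^{\rm int}(0)=2[y(\infty)-D]\to2(\kappa-D).$$

### 2. Common noise on bounded time intervals

We show that, for fixed $T,\delta>0$,
$$\operatorname{Prob}\Big(\sup_{t\le T}|\Lambda(0,t)-\ln\cosh at|>\delta\Big)=O(\omega^{-1}).\tag{B1}$$

Let $p=p^0$, and let $p_*$ solve Eq. (7) with $u=e^{i\omega t}$ and $p_*(0)=0$. By the preceding subsection with $D=0$, we have $1-|p_*|^2\to\operatorname{sech}at$ uniformly on $[0,T]$. Choose $\rho<1$ with $\rho^2>1-\operatorname{sech}aT$, and stop at time $T$ or when $|p|$ first reaches $\rho$. Below, $O(\cdot)$ bounds the root mean square of the supremum up to this time.

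For an integer $j\ne0$, let $\zeta_j=(ij\omega-j^2D)^{-1}$. Itô's formula gives
$$e^{ij\phi}dt=\zeta_j\big[d(e^{ij\phi})-ij\sqrt{2D}\,e^{ij\phi}dW\big].$$
Let $G$ be a smooth map into the complexification of $H$, with $G$ and $G'$ bounded on $|p|\le\rho$. Since $p$ has finite variation, integration by parts and Doob's inequality yield
$$\int_0^tG(p)e^{ij\phi}dt'=-\zeta_j\int_0^te^{ij\phi}\,G'(p)\dot p\,dt'+O(\omega^{-1}).\tag{B2}$$

Write $F(p)u=F_1(p)e^{i\phi}+F_{-1}(p)e^{-i\phi}$. Applying Eq. (B2) to Eq. (7), we find
$$p(t)=-v^2\sum_{j,j'=\pm1}\zeta_j\int_0^tF_j'(p)F_{j'}(p)\,e^{i(j+j')\phi}dt'+O(\omega^{-1/2}).$$
Here $v^2\zeta_j=-ija/\sqrt2+O(\omega^{-1})$. The terms with $j=j'$ are $O(\omega^{-1/2})$, by a second application of Eq. (B2) with $|\dot p|=O(\omega^{1/2})$. Therefore
$$p(t)=\int_0^tV(p)\,dt'+O(\omega^{-1/2}),\qquad V=\frac{ia}{\sqrt2}\big(F_1'F_{-1}-F_{-1}'F_1\big).$$

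The field $V$ is Lipschitz on the ball and depends on neither $\omega$ nor $D$. The same relation thus holds for $p_*$, and Gronwall's inequality gives $p-p_*=O(\omega^{-1/2})$. By Chebyshev's inequality, the difference stays below any fixed threshold except with probability $O(\omega^{-1})$. For a small threshold, $|p|$ then never reaches $\rho$. Equation (B1) follows from Eq. (10).

### 3. Common noise at long times

Because $\Lambda(0,T)\le2vT=O(\omega^{1/2})$, Eq. (B1) implies $L(T)\to\ln\cosh aT$. The upper bound in Eq. (17), followed by $T\to\infty$, gives $\limsup_{\omega\to\infty}\ell\le a$.

For the lower bound, we use a version of the classical chain argument of hyperbolic geometry (cf. Ref. [16]). Fix $T>4/a$, and put
$$\Lambda_{ij}=\Lambda(iT,jT),\qquad\chi_j(i,k)=e^{-\Delta(iT,jT,kT)/2}.$$
Directly from the definition,
$$\chi_j(j-1,0)\,\chi_{j-1}(0,j)=e^{-\Lambda_{j-1,j}}.\tag{B3}$$
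In addition, $\sqrt{\chi_j}$ satisfies the triangle inequality. To see this, lift each of three points $p^{jT}(iT)$ to the unit sphere along its own new orthogonal direction. By Eq. (10), the squared distances of the lifted points are the values of $2\chi_j$.

Let $n=\lceil\omega^{1/2}\rceil$. Note that $\ln\cosh aT>aT-1$ and $\cosh2aT>\cosh^2aT$. By Eq. (B1), stationarity and a union bound, with probability tending to one we have
$$\Lambda_{j-1,j}\ge aT-1\ge\ln16,\qquad\chi_j(j-1,j+1)\ge1\qquad(1\le j\le n).$$

On this event, $\chi_j(0,j+1)\ge1/4$ for $1\le j\le n$. This is clear for $j=1$. If it holds for $j-1$, then Eq. (B3) gives $\chi_j(j-1,0)\le1/4$, and the triangle inequality gives $\sqrt{\chi_j(0,j+1)}\ge1-\frac12$.

It follows that $\Lambda_{0,j+1}\ge\Lambda_{0,j}+\Lambda_{j,j+1}-2\ln4$, and so $\Lambda_{0,n}\ge n(aT-4)$. Since $\Lambda\ge0$ outside the event, the lower bound in Eq. (17) at time $nT$ gives
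$$\ell\ge\frac{(1-o(1))\,n(aT-4)-M}{nT}.$$
Here $B=O(\omega^{1/2})$, so $M/n\to0$ and $\liminf_{\omega\to\infty}\ell\ge a-4/T$. Letting $T\to\infty$ proves $S_\xi^{\rm com}(0)=2\ell\to2a$, and completes the proof of Theorem 4.
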